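# The Curse of Dimensionality for Pathwise Approximation of the Schrödinger-Föllmer Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger-Föllmer sampler (SFS) discretizes a diffusion
$$dX_t=b(X_t,t)\,dt+dB_t,\qquad t\in[0,1],\quad X_0=0,$$
whose law at time one is the target. Its Wasserstein bounds without convexity are obtained from the pathwise error and hide a Gronwall factor. We show that the pathwise error suffers from a curse of dimensionality. We construct a mixture of unit Gaussians in $\mathbb R^p$, with centres of norm $O(\sqrt p)$, for which every method using $\exp(p^{1/6}/\log^3p)$ evaluations and linear functionals of $B$ misses $X_1$ by more than $\sqrt p$ with probability tending to one. For the same target, $O(p)$ Euler steps reproduce the law of $X_1$. Conversely, $\exp(O(\sqrt p))$ Euler steps give pathwise accuracy for every such mixture.

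## 1. Introduction

The sampler of Huang et al. [1] draws from a distribution $\mu$ on $\mathbb R^p$ by discretizing
$$dX_t=b(X_t,t)\,dt+dB_t,\qquad b(x,t)=\nabla\log \mathbb E f(x+\sqrt{1-t}\,Z),\qquad X_0=0. \tag{1.1}$$
Here $Z\sim G=N(0,I_p)$ and $f=d\mu/dG$. Jiao, Kang, Liu and Zhou [2] removed the convexity assumption of [1]. They drive the scheme and the diffusion by the same Brownian motion and estimate the distance between them. With step size $s$, the discretization part of their bound is $O(\sqrt{ps})$. Orders $1$ and, up to a logarithm, $3/2$ were later obtained in [3, 4].

These bounds look polynomial in the dimension, but their constants are exponential in a power of the Lipschitz constant of $b$. For the *law* of the output, an entropy argument gives a total variation bound with no such factor [5]; see also [6]. Is the factor also an artifact for the *pathwise* error? There is reason to hope so. The drift is a gradient, it is a martingale along solutions, and the factor is only polynomial for one-dimensional Gaussian mixtures (Remark 3.4).

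We prove that the answer is no. Consider mixtures of unit Gaussians with centres of norm $O(\sqrt p)$. In the worst case, the number $K$ of steps needed to follow the path satisfies
$$\exp\big(p^{1/6-o(1)}\big)\le K\le \exp\big(O(\sqrt p)\big),$$
while $O(p)$ steps suffice for the law. The lower bound allows adaptive step sizes, prescribed Wiener integrals, the exact drift and unlimited computation. Such a method cannot even predict the mixture component in which the diffusion ends. We do not determine the best exponent between $1/6$ and $1/2$.

Lower bounds for pathwise approximation go back to Clark and Cameron [7]. Very slow convergence is exhibited in [8, 9], from which we take the device of resampling $B$ on an unobserved interval. In those papers the coefficients are designed freely, whereas in (1.1) only the terminal law can be chosen. Xun and Price [10] show that diffusion sampling needs $\widetilde\Omega(\sqrt p)$ queries to an approximate score, which is a polynomial bound concerning the law. Mikulincer and Shenfeld [11] bound the derivative of $B\mapsto X_1$ from above. For Gaussian mixtures their bound is exponential in the squared diameter of the set of centres. We know of no earlier superpolynomial lower bound for pathwise approximation of (1.1).

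The construction uses classical tools: Shannon's random codes, superposition coding [12], soft covering [13], a discrete uncertainty principle [14], and the posterior martingales of stochastic localization [15]. The abrupt selection of one point of a random set by a diffusion model is studied in [16].

Section 2 recalls the sampler, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Schrödinger-Föllmer sampler

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive universal constants. We assume:

**(A0)** $\log f$ is $L$-Lipschitz, where $L\ge1$.

In [2], $f$ and $\nabla f$ are assumed to be $\gamma$-Lipschitz (A1), and $f\ge\xi>0$ (A2). This gives (A0) with $L=\max(1,\gamma/\xi)$. Condition (A0) also holds for a *Gaussian mixture* $\mu=\mathrm{Law}(\Theta+Z)$, where $\Theta$ is independent of $Z$ and $|\Theta|\le L$.

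With $s=1/K$ and $t_k=ks$, the SFS is
$$Y_{t_{k+1}}=Y_{t_k}+s\,\tilde b(Y_{t_k},t_k)+B_{t_{k+1}}-B_{t_k},\qquad Y_0=0. \tag{2.1}$$
Here $\tilde b$ is either $b$ or its Monte Carlo estimate
$$\tilde b_m(x,t)=\frac{\sum_{l=1}^m\nabla f(x+\sqrt{1-t}Z_l)}{\sum_{l=1}^m f(x+\sqrt{1-t}Z_l)},$$
with standard Gaussian samples $Z_l$ independent of $B$. Both $b$ and $\tilde b_m$ are averages of $\nabla\log f$, so they are bounded by $L$.

**Proposition 2.1.** *Assume (A0).*

1. *Equation (1.1) has a unique strong solution, $X_1\sim\mu$, and $b(X_t,t)$ is a martingale.*
2. *If $\tilde b=b$, then $\mathrm{TV}(\mathrm{Law}(Y_1),\mu)\le L\sqrt s/2$.*
3. *For a Gaussian mixture, $X$ has the law of $(t\Theta+W_t)_{t\le1}$, where $W$ is a Brownian motion independent of $\Theta$. Moreover, $b(x,t)=\mathbb E[\Theta\mid t\Theta+W_t=x]$.*

**Remark 2.1.** For a Gaussian mixture, the posterior of $\Theta$ is its prior tilted by $\exp(\langle\theta,x\rangle-t|\theta|^2/2)$. Derivatives of $b$ are posterior cumulants, so those of any fixed order are bounded by a polynomial in $L$. In particular, $0\preceq\nabla b\preceq L^2I_p$. Hence the distance between two solutions is nondecreasing on any interval on which their Brownian increments agree.

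## 3. Pathwise bounds without convexity

A *$K$-query method* knows $\mu$ and may use randomness independent of $B$. It receives:

- $K$ integrals $\int_0^1h_l(t)\,dB_t\in\mathbb R^p$, for prescribed $h_1,\dots,h_K\in L^2[0,1]$;
- $K$ values $B_{\tau_1},\dots,B_{\tau_K}$, where each time may depend on everything seen so far.

It returns an arbitrary measurable function $\widehat X$ of these data. This covers (2.1), its adaptive versions, and the Runge-Kutta sampler of [4].

**Theorem 3.1.** *For every sufficiently large power of two $p$, there is a Gaussian mixture $\mu_p$ on $\mathbb R^p$ with at most $e^p$ centres, all of norm at most $500\sqrt p$ and pairwise at least $10\sqrt p$ apart, such that*
$$\sup\ \mathbb P\big(|\widehat X-X_1|\le 2\sqrt p\big)\longrightarrow0\qquad(p\to\infty).$$
*The supremum is over all $K$-query methods with $K\le\exp(p^{1/6}/\log^3p)$.*

**Remark 3.1.** By Proposition 2.1, the SFS with exact drift and $K=p^2$ samples $\mu_p$ with total variation error $O(p^{-1/2})$. Yet with probability tending to one it ends in a different component from the diffusion it discretizes. For general $p$, pad the centres with zero coordinates. The lower bound then holds with $\sqrt p$ in place of $2\sqrt p$.

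The cause is an instability of the diffusion itself. Put $T_0=5\cdot10^{-5}$ and $\varepsilon_p=\exp(-p^{1/6}/(2\log^2p))$.

**Theorem 3.2.** *Let $B,B'$ be Brownian motions with the same increments on $[T_0,1]$, these increments being independent of $(B_t,B'_t)_{t\le T_0}$. Let $X,X'$ be the corresponding solutions of (1.1) for $\mu_p$. Then, uniformly over such pairs,*
$$\mathbb P\big(|X'_{T_0}-X_{T_0}|\ge\varepsilon_p,\ \ |X'_1-X_1|<6\sqrt p\big)\longrightarrow0 .$$

**Remark 3.2.** The idea is as follows. The vector $\Theta$ is a sum of random codewords, which the diffusion resolves one stage after another. Each stage consists of $M$ independent blocks.

For two nearby solutions, the difference between their posterior probabilities in one block is a martingale. It nearly vanishes once both have selected the same word. It must therefore reach $g$ times its initial size with probability at least about $1/g$, so one of the $M$ blocks is amplified by about $M$.

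A Hadamard change of basis spreads this block over all blocks of the next stage, at a cost of only $\sqrt M$. For large $M$ the remaining factor pays for all other losses, and the perturbation doubles at every stage.

The next theorem limits the instability. It requires neither convexity nor regularity of $\nabla f$, and the dimension does not appear.

**Theorem 3.3.** *Assume (A0) and let $\sigma^2=\sup_{x,k}\mathbb E|\tilde b(x,t_k)-b(x,t_k)|^2$. For $0<\delta\le1/2$, with probability at least $1-\delta$,*
$$\max_k|Y_{t_k}-X_{t_k}|\le\delta^{-1}\exp\big(CL\sqrt{\log(1/\delta)}\big)\,(\sqrt s+\sigma).$$

With exact drift and $L=500\sqrt p$, this gives the upper bound stated in the introduction. Under (A1) and (A2), one has $\sigma\le(L+L^2)/\sqrt m$ for $\tilde b_m$.

**Remark 3.3.** The lower bound of Theorem 3.1, with radius $\sqrt p$, also holds for targets that satisfy (A1) and (A2), have bounded $f$, and satisfy (A0) with $L=500\sqrt p$. This is consistent with [2], because $\gamma/\xi$ is very large for these targets.

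**Remark 3.4.** For a Gaussian mixture, the exponential factor in Theorem 3.3 can be replaced by a polynomial in $L$ and $1/\delta$ if $p=1$ or if $\Theta$ is log-concave. Thus Theorem 3.1 needs both a multidimensional target and a lack of convexity.

## 4. Conclusion

The Schrödinger-Föllmer diffusion can be easy to simulate in law and intractable to simulate pathwise, even for Gaussian mixtures with exactly known drift. An analysis that compares a $K$-query scheme with the diffusion under a common Brownian motion therefore cannot give polynomial complexity on this class. The lower bound is asymptotic, and its constants are large. The exact exponent remains open, as does the case of schemes that use iterated stochastic integrals.

## Appendix A

### A.1. Proof of Proposition 2.1

Part 1 is classical [17, 18], together with the fact that $X$ has density $f(\omega_1)$ with respect to Wiener measure.

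Theorem 1.1 of [5] applies when $f>0$ is weakly differentiable and $\mu$ has an exponential moment. It bounds the distance in part 2 by $\frac12(s\,\mathbb E_\mu|\nabla\log f|^2)^{1/2}$.

For part 3, note that
$$\mathbb Ef(x+\sqrt{1-t}Z)=\mathbb E\exp(\langle\Theta,x\rangle-t|\Theta|^2/2).$$
This gives the formula for $b$. By the Cameron-Martin theorem, $t\Theta+W_t$ also has density $f(\omega_1)$. ∎

### A.2. Preliminary lemmas for Theorems 3.1-3.2

A *slab* of half-width $r$ is a set $\{x:|\langle x,u\rangle-y|\le r\}$ with $|u|=1$. Let $\varphi_\nu$ denote the density of $N(0,\nu I_n)$.

**Lemma A.1.** *Let $0<a\le\nu$ and $\lambda>0$. Let the codebook $\mathcal C$ consist of $N$ independent $N(0,aI_n)$ vectors. Let $\beta$ be uniform in $\mathcal C$, let $Y=\beta+\sqrt\nu Z$, and let $\pi_Y$ be the posterior of $\beta$ given $(\mathcal C,Y)$. Put*
$$I(\nu)=\frac n2\log\Big(1+\frac a\nu\Big),\qquad \epsilon=\exp\Big(-c\min\Big\{\frac{\lambda^2\nu}{na},\lambda\Big\}\Big),\qquad \bar\pi_y=N\Big(\frac{ay}{a+\nu},\frac{a\nu}{a+\nu}I_n\Big).$$

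1. *If $\log N\le I(\nu)-\lambda$, then $\mathbb E[1-\pi_Y(\beta)]\le C\epsilon$.*
2. *If $\log N\ge I(\nu)+\lambda$, then, with the supremum taken over slabs,*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y\mid\mathcal C),N(0,(a+\nu)I_n)\big)+\mathbb E\sup_D|\pi_Y(D)-\bar\pi_Y(D)|\le C\epsilon\sqrt{n\log(N+1)}.$$

*Proof.* Let $\ell(x,y)=\log(\varphi_\nu(y-x)/\varphi_{a+\nu}(y))$. With $U=Y/\sqrt{a+\nu}$,
$$\ell(\beta,Y)-I(\nu)=\tfrac12\langle U-Z,U+Z\rangle\overset{d}{=}\sqrt{a/(a+\nu)}\,\langle Z_1,Z_2\rangle,$$
where $Z_1,Z_2$ are independent standard Gaussian vectors. Bernstein's inequality gives
$$\mathbb P\big(|\ell(\beta,Y)-I(\nu)|>\lambda/2\big)\le2\epsilon. \tag{A.1}$$

For part 1, use $1-\pi_Y(\beta)\le\sum_{x\in\mathcal C\setminus\{\beta\}}e^{\ell(x,Y)-\ell(\beta,Y)}$. Each $e^{\ell(x,Y)}$ in this sum has conditional mean one given $(\beta,Y)$. By (A.1), the expectation in part 1 is at most $2\epsilon+e^{-\lambda/2}$.

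For part 2, fix $y$. The random measure $m_y=N^{-1}\sum_{x\in\mathcal C}e^{\ell(x,y)}\delta_x$ has mean $\bar\pi_y$. Let $d(y)$ be the supremum of $|m_y(D)-\bar\pi_y(D)|$ over slabs and $D=\mathbb R^n$. Split the weights $e^{\ell(x,y)}$ at $w_0=e^{I(\nu)+\lambda/2}$.

By (A.1), the larger weights contribute at most $4\epsilon$ to $\int\mathbb E\,d(y)\,\varphi_{a+\nu}(y)\,dy$. The smaller weights have second moment at most $w_0$. Slabs cut out at most $(N+1)^{Cn}$ subsets of $N$ points. Symmetrization and the maximal inequality for Rademacher sums therefore bound their contribution by
$$C\sqrt{n\log(N+1)\,w_0/N}\le Ce^{-\lambda/4}\sqrt{n\log(N+1)}.$$

Given $\mathcal C$, the density of $Y$ is $m_y(\mathbb R^n)\varphi_{a+\nu}(y)$. Also $m_y(\mathbb R^n)\,|\pi_y(D)-\bar\pi_y(D)|\le2d(y)$. Both estimates follow. ∎

Call a probability measure *$a$-diffuse* if every slab of half-width $r$ has mass at most $r\sqrt{2/a}+1/p$. The measure $\bar\pi_y$ has variance at least $a/2$ in every direction. So $\pi_Y$ is $a$-diffuse whenever the supremum in Lemma A.1(2) is at most $1/p$.

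**Lemma A.2.** *Let $p\ge4$, let $\pi$ be finitely supported and $a$-diffuse, and let $\pi'(x)\propto e^{\langle w,x\rangle}\pi(x)$ with $w\neq0$. Then, for every $\lambda>0$,*
$$\mathrm{TV}(\pi,\pi')\ge c\min(1,\sqrt a|w|),\qquad 1-\mathrm{TV}(\pi,\pi')\le2e^{-\lambda}+\frac{\lambda\sqrt{2/a}}{|w|}+\frac1p .$$

*Proof.* Let $\psi=\log(d\pi'/d\pi)$. The set $\{|\psi|\le\lambda\}$ is a slab of half-width $\lambda/|w|$. For the first bound, use
$$2\,\mathrm{TV}=\mathbb E_\pi|e^\psi-1|\ge(1-e^{-\lambda})\,\pi(|\psi|>\lambda)$$
with $\lambda=\frac14\sqrt{a/2}\,|w|$. For the second, use $1-\mathrm{TV}=\mathbb E_\pi\min(1,e^\psi)$ and $\pi(\psi>\lambda)\le e^{-\lambda}$. ∎

A quantity is *negligible* if it is $O(p^{-r})$ for every $r$, uniformly in all indices and times. A statement holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Square roots, polynomial factors and sums of polynomially many terms preserve negligibility.

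**Parameters.** Let $M$ be the power of two in $[\sqrt p\log^2p,\,2\sqrt p\log^2p)$. Put $n=p/M$ and $J=\lfloor p^{1/6}/\log^2p\rfloor$. Then
$$M/n\ge\log^4p,\qquad n/J^3\ge\tfrac12\log^4p. \tag{A.2}$$
Set
$$V_*=10^4,\qquad a=V_*/J,\qquad V_j=V_*+(J-j)a,\qquad T_j=1/V_j\quad(0\le j\le J).$$
This agrees with the value of $T_0$ in Section 3.

Let $H$ be the symmetric orthogonal $M\times M$ Hadamard matrix, whose entries are $\pm M^{-1/2}$. Let $U_j=I_p$ for even $j$ and $U_j=H\otimes I_n$ for odd $j$. Write $x^{j,i}\in\mathbb R^n$ for the $i$th block of $U_jx$. Since $x^{j-1,i}=\sum_lH_{il}x^{j,l}$,
$$\sum_{i=1}^M|x^{j,i}|\ge\sqrt M\,\max_i|x^{j-1,i}|. \tag{A.3}$$

**The target.** Let $\beta_0=\sqrt p\,\mathbf e_1$ with probability $1/3$, and $\beta_0=0$ otherwise.

For $1\le j\le J$ and $1\le i\le M$, draw a codebook of $N_j$ independent $N(0,aI_n)$ words, where
$$N_j=\Big\lceil\exp\Big(\tfrac12I(2V_j)+\tfrac12I(2V_j+a)\Big)\Big\rceil .$$
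Let $\beta_j^i$ be uniform in this codebook. All these choices are independent. Put
$$\beta_j=(\beta^1_j,\dots,\beta_j^M),\qquad \Sigma_j=(\beta_0,\dots,\beta_j),\qquad S_j=\beta_0+\sum_{l=1}^jU_l\beta_l.$$

For each possible value of $\Sigma_J$, draw a further independent *final codebook* of $2^p$ words from $N(0,V_*I_p)$. Given $\Sigma_J$, let $\beta_*$ be uniform in the corresponding final codebook. Define
$$\Theta=S_J+\beta_*,\qquad \mu_p=\mathrm{Law}(\Theta+Z).$$

It remains to fix a realization of the codebooks. Since
$$I(\nu)-I(\nu+a)=\frac n2\log\Big(1+\frac{a^2}{\nu(\nu+2a)}\Big),$$
each codebook of stage $j$ satisfies Lemma A.1(1) at $\nu=2V_j$ and Lemma A.1(2) at $\nu=2V_j+a$, with $\lambda\asymp n/J^2$. The errors are at most $\mathrm{poly}(p)e^{-cn/J^3}$, which is negligible by (A.2). Each final codebook satisfies Lemma A.1(2) in dimension $p$, with both variances equal to $V_*$ and $\lambda=\frac p2\log2$.

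Sum the errors of the $JM$ stage codebooks, and add the error of the final codebook averaged over $\Sigma_J$. By Markov's inequality, this sum is negligible for a set of realizations of probability at least $3/4$.

Since $\log N_j\le n/(4J)$, there are at most $2e^{p/4}2^p\le e^p$ choices of $(\Sigma_J,\beta_*)$. Three further properties hold with probability $1-o(1)$.

- Every stage word has norm at most $R:=2\sqrt{an}$, since each fails with probability at most $e^{-n/2}$.
- Every centre has norm at most $L:=500\sqrt p$. Indeed, a centre minus $\beta_0$ has law $N(0,2V_*I_p)$, and $\mathbb P(|Z|>3\sqrt p)\le e^{-2p}$.
- Centres from different choices are at least $10\sqrt p$ apart. Their final words are independent, so their difference has density at most $(4\pi V_*)^{-p/2}$. The ball of radius $10\sqrt p$ has volume at most $(200\pi e)^{p/2}$. The union bound is thus $(50e^5/V_*)^{p/2}=o(1)$.

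Fix codebooks with all these properties. In particular, $\Theta$ determines $\Sigma_J$.

In the next two lemmas we realize $X_t$ as $t\Theta+W_t$. Conclusions involving only the path of $X$ then hold for every solution of (1.1).

**The product model of stage $j$.** Given a value of $\Sigma_{j-1}$, let
$$\bar\Theta=S_{j-1}+U_j\beta_j+\sqrt{V_j}\,Z,\qquad \bar b(x,t)=\mathbb E[\bar\Theta\mid t\bar\Theta+W_t=x].$$
When $j$ is fixed, write $x^i=x^{j,i}$ and $S=S_{j-1}$. In this model the posterior of $\beta_j^i$ is
$$\pi^i_{x,t}(\theta)\propto\exp\Big(-\frac{|x^i/t-S^i-\theta|^2}{2(V_j+1/t)}\Big).$$
It depends on $x$ only through the tilt $\exp(\langle\theta,x^i\rangle/(1+V_jt))$, and $1\le1+V_jt\le2$ for $t\le T_j$. If $m_i$ denotes its mean, then
$$\bar b^{\,i}(x,t)=S^i+\frac{V_j(x^i-tS^i)+m_i}{1+V_jt}.$$
Thus $\bar b^{\,i}$ is a monotone function of $x^i$ alone.

**Lemma A.3.** *For $0\le j\le J$ and $0<t\le T_j$,*
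$$\mathrm{TV}\Big(\mathrm{Law}(\Sigma_j,X_t/t),\ \mathrm{Law}\big(\Sigma_j,S_j+\sqrt{V_j+1/t}\,Z\big)\Big)\ \text{ is negligible.} \tag{A.4}$$
*There are estimates $\widehat\Sigma_j=(\hat\beta_0,\dots,\hat\beta_j)$, determined by $(X_t)_{t\le T_j}$, such that w.o.p. the following hold for all $j$ and $i$. The posteriors of stage $j$ are computed using $\widehat\Sigma_{j-1}$.*

1. *$\widehat\Sigma_J=\Sigma_J$ and $|X_1-\Theta|\le2\sqrt p$.*
2. *$\pi^i_{X_{T_{j-1}},T_{j-1}}$ is $a$-diffuse.*
3. *$\pi^i_{X_{T_j},T_j}(\hat\beta_j^i)\ge1-1/(2M)$.*
4. *The posterior of $\Theta$ given $X_{T_J}$ and $\Sigma_J=\widehat\Sigma_J$ is $V_*$-diffuse.*

*Finally, the third cumulant $\kappa$ of $\langle\Theta,\mathbf e_1\rangle$ is at least $1$.*

*Proof.* Adding independent noise does not increase total variation. So (A.4) for $j=J$ follows from Lemma A.1(2) for the final codebooks.

Suppose (A.4) holds for $j$, and let $t\le T_{j-1}$. Then $V_j+1/t\ge2V_j+a$. By Lemma A.1(2), we may replace each $\beta^i_j$ by an $N(0,aI_n)$ vector at negligible cost. This gives (A.4) for $j-1$, and the errors add over at most $JM$ replacements.

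First compute the posteriors using the true $\Sigma_{j-1}$. Under the second law in (A.4), the observation $X^i_t/t-S^i$ is the channel of Lemma A.1. Its noise variance is $2V_j+a$ at $T_{j-1}$ and $2V_j$ at $T_j$. Markov's inequality and (A.4) give assertions 2 and 3, with $\beta_j^i$ in place of $\hat\beta_j^i$. Assertion 4 follows in the same way from the final codebooks.

Define $\hat\beta_0$ by comparing the first coordinate of $X_{T_0}/T_0$ with $\sqrt p/2$. It is correct w.o.p. by (A.4). Then let $\hat\beta^i_j$ be a mode of $\pi^i_{X_{T_j},T_j}$, computed using $\widehat\Sigma_{j-1}$. Induction and a union bound give assertions 1-4, since also $|W_1|\le2\sqrt p$ w.o.p.

Both laws in (A.4) for $j=0$, $t=T_0$ have polynomially bounded sixth moments. Independent Gaussian summands do not affect third cumulants. Hence $\kappa=\frac2{27}p^{3/2}+o(1)$. ∎

**Lemma A.4.** *Let $g=b-\bar b$, where $\bar b$ is the drift of stage $j$ computed using $\widehat\Sigma_{j-1}$. For $t\in[T_{j-1},T_j]$, the quantity*
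$$\mathbb E\big[|g(X_t,t)|^2+\|\nabla g(X_t,t)\|^2\big]$$
*is negligible.*

*Proof.* All moments involved are polynomially bounded, so we may use $\Sigma=\Sigma_{j-1}$ in place of $\widehat\Sigma=\widehat\Sigma_{j-1}$. Given $\Sigma$, let $q$ and $\bar q$ be the densities of $X_t$ and $t\bar\Theta+W_t$. By (A.4), $\mathbb E\|q-\bar q\|_{L^1}$ is negligible.

Let $b^\Sigma(x)=\mathbb E[\Theta\mid\Sigma,X_t=x]$. Then $\nabla\log q=b^\Sigma-x/t$ and $\nabla\log\bar q=\bar b-x/t$. For $u=b^\Sigma-\bar b=\nabla\log(q/\bar q)$, integration by parts gives
$$\int|u|^2q=-\int\big(\operatorname{div}u+\langle u,\nabla\log\bar q\rangle\big)(q-\bar q).$$
The first factor on the right is at most $\mathrm{poly}(p)(1+|x|^2)$ in absolute value. By Cauchy-Schwarz, $\mathbb E|u(X_t)|^2$ is negligible.

Next, $b(X_t,t)$ is the conditional expectation of $b^\Sigma(X_t)$ given the path up to time $t$. Since $\widehat\Sigma$ is a function of that path,
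$$\mathbb E|b-b^\Sigma|^2\le\mathbb E|b^{\widehat\Sigma}-b^\Sigma|^2\le4L^2\,\mathbb P(\widehat\Sigma\ne\Sigma).$$
So $\mathbb E|g|^2$ is negligible. Finally,
$$\int\|\nabla g\|_{\mathrm{HS}}^2\,q=-\sum_l\int g_l\big(\Delta g_l+\langle\nabla g_l,\nabla\log q\rangle\big)q\le\mathrm{poly}(p)\Big(\int|g|^2q\Big)^{1/2}.\qquad∎$$

Now let $X,X'$ be as in Theorem 3.2, and let $\mathcal F_t$ be the filtration generated by $(B,B')$. Primes denote quantities computed from $X'$. Put $v=X'-X$, $\eta_j=2^{j-J}\sqrt J$, and
$$E_j=\{\widehat\Sigma_j=\widehat\Sigma_j'\},\qquad G_j=\Big\{\max_i|v^{j,i}_{T_j}|\ge\eta_j\Big\}.$$

**Lemma A.5 (doubling).** *For $1\le j\le J$, the probability of $E_j\cap G_{j-1}\cap G_j^c$ is negligible.*

*Proof.* Write $\eta=\eta_{j-1}$ and let $t\in[T_{j-1},T_j]$. Work on $\Omega_0=E_{j-1}\cap G_{j-1}\in\mathcal F_{T_{j-1}}$. On this event both solutions have the same $\bar b$ and $g$.

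*Step 1: the error is small relative to $|v|$.* Let
$$\epsilon_t=|g(X_t,t)|+|g(X'_t,t)|+\|\nabla g(X_t,t)\|,$$
and let $A=\mathrm{poly}(p)$ bound $\nabla^2g$. Taylor's formula gives
$$|g(X'_t,t)-g(X_t,t)|\le\min\big(\epsilon_t,\ \epsilon_t|v_t|+A|v_t|^2\big)\le\zeta_t|v_t|,\qquad \zeta_t:=\epsilon_t+\sqrt{A\epsilon_t}. \tag{A.5}$$
By Lemma A.4, $\mathbb E[1_{\Omega_0}\int\zeta_t\,dt]$ is negligible.

Let $\tau$ be the first time in $[T_{j-1},T_j]$ at which $\max_i|v_t^i|\ge3\eta$, with $\tau=\infty$ if there is none. On $G_j^c$, Remark 2.1 gives $|v_t|\le2\eta\sqrt M$ throughout the interval. Monotonicity of $\bar b^{\,i}$ and (A.5) give $\frac d{dt}|v_t^i|\ge-\zeta_t|v_t|$. Thus
$$|v_t^i|\le2\eta+2\eta\sqrt M\int_{T_{j-1}}^{T_j}\zeta_u\,du .$$
So on $\Omega_0\cap G_j^c$ we have $\tau=\infty$ w.o.p.

*Step 2: a product that is almost a martingale.* Let $\Omega_1\subset\Omega_0$ be the event that $\tau>T_{j-1}$ and all $\pi^i_{X_{T_{j-1}},T_{j-1}}$ are $a$-diffuse. It belongs to $\mathcal F_{T_{j-1}}$.

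Let $D_i$ be the set of words of block $i$ that have larger posterior probability under $X'$ than under $X$ at time $T_{j-1}$. Define
$$F_i(x,t)=\pi^i_{x,t}(D_i),\qquad \Delta^i_t=\frac{F_i(X_t',t)-F_i(X_t,t)}{6R\eta},\qquad \Pi_t=\prod_{i=1}^M(1-\Delta^i_t).$$
Differentiating the tilt shows that $\nabla_{x^i}F_i=\mathrm{Cov}_{\pi^i}(1_{D_i},\theta)/(1+V_jt)$. Writing the covariance with two independent copies, and differentiating once more, gives
$$|\nabla F_i|\le R\min\big\{1,\ 2\big(1-\max_\theta\pi^i_{x,t}(\theta)\big)\big\},\qquad\|\nabla^2F_i\|\le R^2. \tag{A.6}$$
In particular, on $\Omega_1$ we have $|\Delta_t^i|\le1/2$ for $t\le\tau$.

At time $T_{j-1}$, the number $6R\eta\Delta^i$ is the total variation distance between the two posteriors. On $\Omega_1$ we also have $\sqrt a|v^i|\le3\sqrt{V_*}$ at that time. Lemma A.2, (A.3) and (A.2) therefore give
$$\sum_i\Delta^i_{T_{j-1}}\ge\frac{c\sqrt a}{R\eta}\sum_i|v^i_{T_{j-1}}|\ge c\sqrt{M/n}\ge c\log^2p .$$
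Hence $\Pi_{T_{j-1}}\le e^{-c\log^2p}$ on $\Omega_1$.

The function $h(x,t)=\mathbb E\exp(\langle\bar\Theta,x\rangle-t|\bar\Theta|^2/2)$ solves the backward heat equation. So does $F_ih$, which is the same expectation restricted to $\beta^i_j\in D_i$. Since $\bar b=\nabla\log h$, Itô's formula gives
$$dF_i(X_t,t)=\langle\nabla F_i,g\rangle(X_t,t)\,dt+\langle\nabla F_i(X_t,t),dB_t\rangle,$$
and likewise for $X'$.

The martingale part of $\Delta^i$ involves only block $i$ of $U_jB$. Different $\Delta^i$ therefore have zero covariation, and Itô's formula for $\Pi$ has no second-order term. Before $\tau$ we have $|v|\le3\eta\sqrt M$. By (A.5) and (A.6), the drift of $\Delta^i$ is then at most $(1+R)\sqrt M\,\zeta_t$ in absolute value.

Let $\tau'$ be the minimum of $\tau$, $T_j$, and the first time at which $\Pi_t\ge1/2$. Before $\tau'$ we have $0\le\Pi/(1-\Delta^i)\le1$, and all stochastic integrands are bounded. Consequently
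$$\mathbb E[1_{\Omega_1}\Pi_{\tau'}]\le e^{-c\log^2p}+(1+R)M^{3/2}\,\mathbb E\Big[1_{\Omega_0}\int\zeta_t\,dt\Big].$$
The right side is negligible and $\Pi_{\tau'}\ge0$. Thus
$$\mathbb P\big(\Omega_1,\ \Pi_{\tau'}\ge1/2\big)\ \text{ is negligible.} \tag{A.7}$$

*Step 3: the end of the stage.* On $E_j$, Lemma A.3(3) shows that w.o.p., in every block, both posteriors at $T_j$ give mass at least $1-1/(2M)$ to the same word. The logarithm of the mass of a word is concave in $x$. The same bound therefore holds on the segment from $X_{T_j}$ to $X'_{T_j}$, and (A.6) gives $|\nabla F_i|\le R/M$ there.

If also $\tau=\infty$, then $|\Delta^i_{T_j}|\le1/(2M)$. So $\Pi_{T_j}\ge1/2$, which implies $\Pi_{\tau'}\ge1/2$. By Step 1 and Lemma A.3(2), the event $E_j\cap G_{j-1}\cap G_j^c$ is thus contained in the event of (A.7), up to negligible probability. ∎

### A.3. Proof of Theorem 3.2

Let $\widehat\Theta,\widehat\Theta'$ be the centres nearest to $X_1,X_1'$. By Lemma A.3(1) and the separation of the centres, the following hold w.o.p.:

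- $|X_1'-X_1|<6\sqrt p$ implies $\widehat\Theta=\widehat\Theta'$;
- $\widehat\Theta=\widehat\Theta'$ implies $E_J$, and hence every $E_j$.

For large $p$ we have $\varepsilon_p\ge\eta_0\sqrt M$, so $|v_{T_0}|\ge\varepsilon_p$ implies $G_0$. Lemma A.5 then shows that it suffices to prove
$$\mathbb P\big(E_J\cap G_J\cap\{\widehat\Theta=\widehat\Theta'\}\big)\to0.$$

Let $\varpi,\varpi'$ be the posteriors in Lemma A.3(4) for $X$ and $X'$. On $E_J\cap G_J$ we have
$$\varpi'(\theta)\propto e^{\langle v_{T_J},\theta\rangle}\varpi(\theta),\qquad |v_{T_J}|\ge\sqrt J.$$
Let $D=\{\theta:\varpi(\theta)>\varpi'(\theta)\}$, which is $\mathcal F_{T_J}$-measurable. Lemma A.2 with $\lambda=\log J$ gives $\varpi(D^c)+\varpi'(D)=o(1)$ w.o.p. on this event.

The future increments of $B$ are independent of $\mathcal F_{T_J}$. So the law of $\widehat\Theta$ given $\mathcal F_{T_J}$ equals its law given the past of $X$ alone. In the realization $X_t=t\Theta+W_t$, the expected total variation distance between this law and $\varpi$ is at most
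$$\mathbb P(\widehat\Theta\ne\Theta)+\mathbb P(\widehat\Sigma_J\ne\Sigma_J),$$
which is negligible. The same holds for $X'$. Since $\widehat\Theta=\widehat\Theta'$ forces $\widehat\Theta\notin D$ or $\widehat\Theta'\in D$, the claim follows. ∎

### A.4. Proof of Theorem 3.1

By adding unused queries, we may take $K=\lceil\exp(p^{1/6}/\log^3p)\rceil$. Then $\mathrm{poly}(p)=K^{o(1)}$, and $K^{-49}\ge\varepsilon_p$ for large $p$.

*A perturbation that the method does not see.* Let $T=K^{-20}<T_0$ and divide $[0,T]$ into $K^2$ equal cells. Some cell has its interior queried with probability at most $1/K$. Fix such a cell.

In the span of its first $K+1$ sine modes, extended by zero, choose $\phi$ with
$$\int h_l\dot\phi=0\quad(1\le l\le K),\qquad\int\dot\phi^2=1.$$
Then $\int\phi^2\ge\big(K^{-22}/(\pi(K+1))\big)^2\ge cK^{-46}$.

Let $z=\int\dot\phi\,d\langle B,\mathbf e_1\rangle$ and $B^0=B-z\phi\,\mathbf e_1$. Then $z$ is standard normal and independent of $B^0$. With an independent standard normal $z'$, put $B'=B^0+z'\phi\,\mathbf e_1$. The pair $(B,B')$ satisfies the hypothesis of Theorem 3.2. The two paths agree outside the cell and have the same $K$ prescribed integrals.

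*Its effect on the solution.* With probability $1-o(1)$, both paths stay within $p\sqrt T$ of the origin on $[0,T]$. On this event, for $t\le T$,
$$|X_t-B_t|\le LT,\qquad X'_t-X_t=B'_t-B_t+O(\mathrm{poly}(p)T^{3/2}).$$

Let $b_1$ be the first coordinate of $b$, and put $w=\nabla b_1(0,0)$ and $Q=\nabla^2b_1(0,0)$. By Lemma A.3, $Q_{11}=\kappa\ge1$. Taylor's formula and Remark 2.1 give
$$b_1(X_t,t)=b_1(0,t)+\langle w,X_t\rangle+\tfrac12\langle B_t,QB_t\rangle+O(\mathrm{poly}(p)T^{3/2}),$$
and likewise for $X'$. Subtracting, integrating and using $B_T=B'_T$, we obtain
$$\langle v_T,\mathbf e_1\rangle=(z'-z)\Big[\chi+\frac\kappa2(z+z')\int\phi^2\Big]+O(K^{-50+o(1)}),$$
where $\chi=\int\phi(t)\langle w+QB^0_t,\mathbf e_1\rangle\,dt$.

The variables $z'-z$, $z+z'$ and $\chi$ are independent. With probability $1-O(1/K)$, the first factor has absolute value at least $K^{-1}$ and the bracket has absolute value at least $K^{-47}$. Thus, with probability $1-o(1)$,
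$$|v_{T_0}|\ge|v_T|\ge K^{-49}\ge\varepsilon_p.$$
Theorem 3.2 now gives $\mathbb P(|X_1'-X_1|<6\sqrt p)=o(1)$.

*Conclusion.* Let $\mathcal N$ be the event that the method makes no query inside the cell. This event is determined by $B^0$ and the method's own randomness, and so is $\widehat X$ on $\mathcal N$. Given these data, $X_1$ and $X_1'$ are independent and identically distributed. Jensen's inequality yields
$$\mathbb P\big(\mathcal N,\,|\widehat X-X_1|\le2\sqrt p\big)^2\le\mathbb P\big(\mathcal N,\,|\widehat X-X_1|\le2\sqrt p,\,|\widehat X-X'_1|\le2\sqrt p\big)=o(1).$$
Since $\mathbb P(\mathcal N^c)\le1/K$ and all estimates are uniform in the method, the theorem follows. ∎

### A.5. Proof of Theorem 3.3

*Regularity.* Put $\tau=1-t$. Under the law proportional to $f(x+\sqrt\tau z)G(dz)$, the drift $b$ is the mean of $\nabla\log f(x+\sqrt\tau Z)$. For a unit vector $u$, integration by parts gives
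$$\mathbb E\langle Z,u\rangle^2\le1+L\big(\mathbb E\langle Z,u\rangle^2\big)^{1/2},$$
so $\mathbb E\langle Z,u\rangle^2\le4L^2$. The first two derivatives of $b$ are the joint cumulants of $\nabla\log f$ with one and two copies of $Z/\sqrt\tau$. Hence $\|\nabla b\|\le2L^2\tau^{-1/2}$ and $\|\nabla^2b\|\le8L^3\tau^{-1}$. Taking a geometric mean,
$$\|\nabla b(x,t)-\nabla b(y,t)\|\le6L^{5/2}\tau^{-3/4}|x-y|^{1/2}. \tag{A.8}$$

*Stability.* Interpolate (2.1) using $B$ and a piecewise constant drift. Let $\underline t$ be the last grid point before $t$, and put
$$\Lambda=\int_0^1\|\nabla b(X_t,t)\|\,dt,\qquad \mathcal R(\omega)=\int_0^1|\tilde b(\omega_{\underline t},\underline t)-b(\omega_t,t)|\,dt.$$
Let $r_0=24^{-2}L^{-5}$. As long as $|Y-X|\le r_0$, (A.8) and Gronwall's inequality give $|Y-X|\le e^{\Lambda+1}\mathcal R(Y)$. If this bound is below $r_0$, it holds on all of $[0,1]$. Otherwise we use $|Y-X|\le2L$. In both cases
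$$\sup_t|Y_t-X_t|\le CL^6e^\Lambda\,\mathcal R(Y). \tag{A.9}$$

*The factor $e^\Lambda$.* The martingale $b(X_t,t)$ is bounded by $L$ and has quadratic variation $\int\|\nabla b\|^2_{\mathrm{HS}}\,dt$. After any stopping time, its remaining quadratic variation has conditional mean at most $L^2$. Iterating Markov's inequality gives $\mathbb P(\Lambda^2>2lL^2)\le2^{-l}$ for integers $l\ge1$. So $\Lambda\le CL\sqrt{\log(1/\delta)}$ with probability at least $1-\delta/3$.

*The residual.* Orthogonality of martingale increments gives
$$\mathbb E\int_0^1|\tilde b(X_{\underline t},\underline t)-b(X_t,t)|^2dt\le\epsilon^2:=2\sigma^2+2sL^2.$$
By Girsanov's theorem and Pinsker's inequality, the laws of $X$ and $Y$, each taken jointly with the Monte Carlo samples, are within $\epsilon/2$ in total variation. Hence
$$\mathbb P\big(\mathcal R(Y)>3\epsilon/\delta\big)\le\delta/3+\epsilon/2.$$
If $\epsilon\le2\delta/3$, the theorem follows from (A.9). Otherwise it follows from $|Y-X|\le2L\le3L\epsilon/\delta$. ∎

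For the value of $\sigma$ under (A1) and (A2), write $\tilde b_m=d_m/e_m$ and $b=d/e$, where $d_m,e_m$ are the sample means and $d,e$ their expectations. Then
$$|\tilde b_m-b|\le\big(|d_m-d|+L|e_m-e|\big)/\xi.$$
Both sample means have mean squared error at most $\gamma^2/m$, by $|\nabla f|\le\gamma$ and the Gaussian Poincaré inequality. This gives $\sigma\le(L+L^2)/\sqrt m$.

### A.6. Proof of Remarks 3.3 and 3.4

Fix $p$, let $f=d\mu_p/dG$, and let $f_r\propto\exp(r\tanh(r^{-1}\log f))$. Then $f_r$ is bounded and satisfies (A0), (A1) and (A2). Its drift $b_r$ is bounded by $L$ and converges pointwise to $b$ as $r\to\infty$. For the corresponding solution $X^r$,
$$\sup_t|X_t^r-X_t|\le e^{L^2}\int_0^1|b_r-b|(X^r_t,t)\,dt .$$
By Girsanov's theorem, the densities of the $X^r$ with respect to Wiener measure are bounded in $L^2$. Dominated convergence then shows that the right side tends to zero in mean. Taking $r$ large proves Remark 3.3.

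If $p=1$, then $\Gamma_t=\partial_xb(X_t,t)\ge0$ has drift $-\Gamma_t^2$. So $\Gamma_t\exp(\int_0^t\Gamma_u\,du)$ is a bounded martingale, and
$$\mathbb Ee^\Lambda=1+\mathrm{Var}\,\Theta\le1+L^2.$$
If $\Theta$ is log-concave, the Brascamp-Lieb inequality gives $\|\nabla b\|\le\min(L^2,1/t)$, so $e^\Lambda\le eL^2$. Inserting these bounds in (A.9) proves Remark 3.4. ∎
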